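# Randomized Candidate Counts in Greedy k-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy $k$-means++ draws several candidate centers at each step and keeps the one that lowers the cost the most. This helps on typical data but weakens the worst-case guarantee. A known remedy, moderately greedy $k$-means++, makes the number of candidates random, and no tight bound was known for it. We determine the approximation ratio for every law of the candidate count that satisfies a mild tail condition. If the count has mean $m$ and equals one with probability $q$, the ratio is
$$\Theta\big(m^2\log k\cdot\min\{1/q,\ m\log^2k\}\big).$$
We then let the law change from step to step. With $m$ candidates per step on average, the best possible ratio is $\Theta(m^2+m\log k)$ for randomized schedules and $\Theta(m^3+m^2\log k)$ for deterministic ones. At the customary budget $m=\Theta(\log k)$, a simple randomized schedule lowers the ratio from order $\log^6k$ to the optimal order $\log^2k$.

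## 1 Introduction

Most implementations of $k$-means begin with $k$-means++ seeding [1]. It samples each new center with probability proportional to its squared distance from the earlier ones, and it is an $O(\log k)$-approximation in expectation. The version used in scikit-learn [2] is greedy: it samples $\ell=2+\lfloor\ln k\rfloor$ candidates per step and keeps the best. Arthur and Vassilvitskii [1] proposed this variant and asked whether it has a comparable guarantee.

The immediate drop in cost is only a proxy for the quality of the final clustering, and **optimizing it harder makes the worst case worse**. Bhattacharya et al. [3] proved a lower bound of $\Omega(\ell\log k)$. Grunau et al. [4] placed the ratio between $\Omega(\ell^3\log^3k/\log^2(\ell\log k))$ and $O(\ell^3\log^3k)$ for $2\le\ell\le k^{0.1}$.

To limit the damage, Bhattacharya et al. introduced *moderately greedy* $k$-means++, in which a coin decides whether a step uses one candidate or $\ell$. They bounded its ratio by treating greedy selection as adversarial noise. That bound diverges as the probability of a single candidate tends to zero. It does not say how the coin should be biased, or whether another way of randomizing would do better. We therefore ask:

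> **How should the number of candidates be chosen, and how much does choosing it at random help?**

**Overview of main results.** Suppose first that all steps use the same law for the candidate count $N$. Only two features of this law matter: its mean and its mass at $N=1$ (Theorem 2). Randomization improves the order of the ratio exactly when $\Pr(N=1)$ is much larger than $1/(\mathbb E[N]\log^2k)$.

Next, fix a budget of $m$ candidates per step on average. The table gives the best achievable ratio in each class of counts. Every entry is tight up to absolute constants (Theorem 4).

| | Same law at all steps | Step-dependent |
|---|---|---|
| **Deterministic** | $m^3\log^3k$ | $m^3+m^2\log k$ |
| **Randomized** | $m^2\log k$ | $m^2+m\log k$ |

We make three contributions:

- We find the ratio of greedy seeding with a random candidate count. This settles the ratio of moderately greedy $k$-means++ for every bias of the coin (Theorem 2, Corollary 1).
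- We reduce lower bounds for arbitrary schedules to a finite game. The reduction uses a lemma showing that points of negligible weight can program the choices of the greedy rule (Lemma 1, Theorem 3).
- We construct optimal schedules and prove that deterministic schedules lose a factor of order $m$ to randomized ones (Algorithm 2, Theorem 4).

## 2 Overoptimization in Greedy Seeding

**Notation and assumptions.** The input is a finite multiset $X$ in Euclidean space and an integer $k\ge2$. For $A\subseteq X$ and a set of centers $C$, let
$$\varphi(A,C)=\sum_{x\in A}\min_{c\in C}\|x-c\|^2 .$$
Let $\mathrm{OPT}$ be the least value of $\varphi(X,C)$ over sets of $k$ centers. The *gain* of $x$ is $\varphi(X,C)-\varphi(X,C\cup\{x\})$. Logarithms are natural, $1/0=\infty$, and asymptotic notation in the statements hides only absolute constants.

A *schedule* $\mathbf N=(N_2,\dots,N_k)$ is a sequence of independent positive integer random variables whose laws do not depend on $X$. Write $m_t=\mathbb E N_t$, which we take to be finite, and $q_t=\Pr(N_t=1)$.

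> **Algorithm 1: Greedy seeding with schedule $\mathbf N$**
>
> 1. Draw $c_1$ uniformly from $X$ and set $C_1=\{c_1\}$.
> 2. For $t=2,\dots,k$:
>    - Draw $N_t$, and then $N_t$ independent candidates. Each equals $x$ with probability $\varphi(x,C_{t-1})/\varphi(X,C_{t-1})$.
>    - Form $C_t$ by adding a candidate of largest gain.
> 3. Return $C_k$.

**Definition 1 (Approximation Ratio).** $\mathcal R_k(\mathbf N)$ is the supremum of $\mathbb E\,\varphi(X,C_k)/\mathrm{OPT}$ over all inputs with $\mathrm{OPT}>0$, in all dimensions.

Our bounds hold however ties are broken. The lower bounds need the following condition, while the upper bounds do not.

**Assumption 1 (Moderate Tails).** For every $t$, $\ \mathbb E\min\{N_t,k^{1/4}\}\ge m_t/2$.

This holds if $N_t\le k^{1/4}$. Since $\min\{x,y\}\ge x-x^2/(4y)$, it also holds if $\mathbb EN_t^2\le2k^{1/4}m_t$. In particular, it covers geometric and shifted Poisson laws with mean at most $k^{1/4}$.

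Extra candidates can hurt in two ways. They give more chances to cover an optimal cluster with a poor center, and more chances to waste a center on a cluster that is already covered. The two losses multiply.

**Theorem 1 (Upper Bound for Every Schedule).** Let
$$\Gamma=\sum_{t=2}^k\frac{m_t}{k-t+1},\qquad m_{\max}=\max_t m_t .$$
Then
$$\mathcal R_k(\mathbf N)=O\Big(\Gamma\cdot\min\Big\{\max_t\frac{m_t}{q_t},\ m_{\max}^2\log^2k\Big\}\Big).$$
If $N_t=1$ for every even $t$, then also $\mathcal R_k(\mathbf N)=O(\Gamma\,m_{\max}^2)$.

When the counts are identically distributed, the first bound is attained.

**Theorem 2 (Tight Ratio for a Random Candidate Count).** Suppose all $N_t$ have the same law, with mean $m$ and mass $q$ at one. If Assumption 1 holds and $k$ exceeds an absolute constant, then
$$\mathcal R_k(\mathbf N)=\Theta\big(m^2\log k\cdot\min\{1/q,\ m\log^2k\}\big).$$

**Corollary 1 (Standard Laws).** For $2\le\ell\le k^{1/4}$, $1\le m\le k^{1/4}$ and $0\le p\le1$, the ratio has the following order.

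| Law of $N$ | Ratio |
|---|---|
| Moderately greedy: $1$ with probability $p$, otherwise $\ell$ | $m_p^2\log k\cdot\min\{1/p,\ m_p\log^2k\}$, where $m_p=p+(1-p)\ell$ |
| Geometric with mean $m$ | $m^3\log k$ |
| $1+\mathrm{Poisson}(m-1)$ | $m^2\log k\cdot\min\{e^m,\ m\log^2k\}$ |
| Constant $\ell$ | $\ell^3\log^3k$ |

Thus a Poisson count is no better than a fixed one once $m\ge3\log\log k$, whereas a fair coin removes a factor of $\ell\log^2k$. The last row is the endpoint $q=0$, and it matches the upper bound of [4].

## 3 The Ladder Game: Realizing the Worst Case

A hard instance must make the greedy rule reject a good center many times, until a poor one is drawn. Our instances contain many exact ties, which the following lemma lets us resolve as we wish. We allow points to have positive real weights, which act as multiplicities.

**Lemma 1 (Programmable Ties).** Let $Y$ be a weighted set of more than $k$ affinely independent points, and let $V:2^Y\to\mathbb R$ be injective. Run Algorithm 1 on $Y$, breaking ties in favor of the candidate $x$ with the largest $V(C\cup\{x\})$. The expected ratio of this run is at most $\mathcal R_k(\mathbf N)$.

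The instance consists of a small *core* and a sequence of *rungs* at rapidly decreasing distances from it. At each scale, *fillers* have exactly the same gain as the core points and can be selected in their place. Selecting a rung moves the process to a finer scale, where new fillers are available. The next game records this behavior.

**Definition 2 (Ladder Game).** Fix integers $J\ge1$ and $F\ge0$, start times $2\le t_0<\dots<t_J\le k$ with $t_{j+1}\ge t_j+F+1$, and a window function $a:\{0,\dots,F\}\to\{1,2,\dots,\infty\}$.

The states are pairs $(j,f)$ with $0\le j<J$ and $0\le f\le F$, and we call $j$ the *phase*. The game begins at $(0,F)$. In state $(j,f)$, put $t=t_j+F-f$ and $W_j=3-j/J$. Draw $N_t$ independent symbols with
$$\Pr(\text{filler})=\frac f{f+1},\qquad \Pr(\text{core})=\frac2{W_j(f+1)},\qquad \Pr(\text{rung }i)=\frac1{JW_j(f+1)}\quad(j<i\le J).$$
Rung $i$ is *open* if $j+2\le i\le\min\{j+1+a(f),\,J-1\}$.

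- If an open rung is drawn, the game *jumps* to $(i,F)$, where $i$ is the smallest open rung drawn.
- Otherwise, if a filler is drawn, the game moves to $(j,f-1)$.
- Otherwise it *stops*.

The *value* of the game is $\mathcal V=\mathbb E\sum m_t/(f+1)$, where the sum runs over the visited states.

**Theorem 3 (From the Game to Seeding).** Suppose Assumption 1 holds and $k$ exceeds an absolute constant. Let $D=\lceil k^{2/3}\rceil$. Every ladder game with $n:=k-t_J\ge D$ satisfies
$$\mathcal R_k(\mathbf N)\ge\frac{\mathcal V\Lambda}{72},\qquad\text{where }\ \Lambda=\sum_{r=D}^n\frac{m_{k-r+1}}r .$$

A narrow window risks running out of fillers, and a wide one uses up the rungs too quickly. To prove Theorem 2, we widen the window as the fillers run low. The expected jump then stays bounded, while running out becomes very unlikely.

## 4 Tapering to Limit Overoptimization

Theorem 1 suggests two design rules. A constant value of $q_t$ keeps $m_t/q_t$ small. Using fewer candidates near the end keeps $\Gamma$ small.

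> **Algorithm 2: Tapered seeding with budget $m$**
>
> Let $\ell_t=\lceil8m(k-t+1)/k\rceil$. Run Algorithm 1 with one of these schedules.
>
> - *Randomized:* $N_t$ is $1$ or $\ell_t$, according to a fair coin.
> - *Deterministic:* $N_t=1$ for even $t$, and $N_t=\ell_t$ for odd $t$.

**Theorem 4 (Optimal Schedules).** Let $k$ exceed an absolute constant, and let $2\le m\le k^{1/4}/9$. Consider schedules that satisfy Assumption 1 and $\frac1{k-1}\sum_tm_t\ge m$. The infimum of $\mathcal R_k(\mathbf N)$ is

1. $\Theta(m^2+m\log k)$ over all such schedules;
2. $\Theta(m^3+m^2\log k)$ over the deterministic ones;
3. $\Theta(m^2\log k)$ over the identically distributed ones;
4. $\Theta(m^3\log^3k)$ over the constant ones.

The two versions of Algorithm 2 attain (1) and (2).

Both versions take a plain $k$-means++ step about half of the time, yet their ratios differ by a factor of order $m$. If the plain steps occur at known times, the instance can spend each of them on an irrelevant distant point. A coin prevents this.

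## 5 Related Work

**Greedy seeding.** The closest works are [3] and [4], and our proofs build on both. Several ideas in the upper bound come from Grunau et al. [4]: counting the candidates that hit a cluster, tracking two nested neighborhoods, and separating steps that enter a neighborhood from steps that lower the total cost. We give a short form of this argument that depends only on the means of the counts. The potential for wasted steps follows Dasgupta's presentation [5] of [1], with the comparison to the first candidate used in [4].

In the lower bound, the use of many scales with competing points at each scale follows [4], and the final simplex adapts the examples of [1, 3]. The programmable ties, the widening window, and the synchronization with a schedule are new.

**Noisy seeding.** A random count changes each selection probability by a factor between $q$ and $m$. The noisy analysis of [3] therefore gives $O((m/q)^3\log^2k)$ when $k$ is large relative to $m/q$. Grunau, Özüdoğru and Rozhoň [6] obtained $O(\log k)$ when the factors lie in $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon<1/2$; see also Shah [7]. The noisy model ignores the fact that selection is greedy. Theorem 2 uses this fact to obtain a bound that is linear in $1/q$ and stays finite at $q=0$.

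**Plain seeding.** Makarychev, Reddy and Shan [8] improved the constant in the guarantee of [1], and Reddy [9] determined the exact leading constant. Rozhoň [10] randomizes the number of centers, which we keep fixed.

## 6 Conclusion

For greedy seeding with a random candidate count, the worst case depends only on the mean count and the probability of a single candidate. Among all schedules with a given budget, a fair coin combined with a linear taper is optimal.

These results concern a single run with independent, data-independent counts. Running plain $k$-means++ separately and keeping the better output always gives $O(\log k)$. Our hard instances have dimension $k$, exponentially many points and widely separated scales, so they do not predict behavior on typical data. We do not determine the ratio for laws that violate Assumption 1.

# Supplementary Material

## A Overview

- Appendix B proves Theorem 1.
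- Appendix C proves Lemma 1 and Theorem 3.
- Appendix D proves Theorems 2 and 4.

Suppose a single candidate lands in a set $A$ with probability $p$. Then
$$\frac{m_tp}4\ \le\ \Pr(\text{some candidate of step }t\text{ lies in }A)\ \le\ m_tp. \tag{1}$$
The upper bound always holds. The lower bound holds under Assumption 1 if $p\le k^{-1/4}$, because then $1-(1-p)^N\ge\frac12p\min\{N,k^{1/4}\}$. Assumption 1 also implies $m_t\le2k^{1/4}$.

## B The Upper Bound

Fix an optimal partition of $X$ into $k$ clusters. For a cluster $K$ with centroid $\mu$, let $\varphi^*(K)=\varphi(K,\{\mu\})$. We use the identity $\varphi(K,\{z\})=\varphi^*(K)+|K|\,\|z-\mu\|^2$ and two published facts.

- **(F1)** [1] If $z$ is uniform on $K$, then $\mathbb E\,\varphi(K,\{z\})=2\varphi^*(K)$.
- **(F2)** [8] If $z\in K$ is drawn with probability $\varphi(z,C)/\varphi(K,C)$, then $\mathbb E\,\varphi(K,C\cup\{z\})\le5\varphi^*(K)$.

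Write $\Phi_t=\varphi(X,C_t)$, which is positive because $\mathrm{OPT}>0$. A cluster is *covered* once one of its points has been selected. It is *far* at time $t$ if
$$|K|\operatorname{dist}(\mu,C_t)^2>512\,\varphi^*(K).$$
Define
$$h=\max_K\ \mathbb E\sum_{t=2}^k m_t\,\frac{\varphi(K,C_{t-1})}{\Phi_{t-1}}\,\mathbf 1[K\text{ is far and uncovered at time }t-1].$$

### B.1 Reduction to Hits

**Lemma 2.** $\mathbb E\,\Phi_k=O((1+h)\Gamma)\cdot\mathrm{OPT}$.

*Proof.* Let $H_t$ be the total cost of the covered clusters at time $t$. Consider the cost of a cluster $K$ just after it is first covered.

- Covering at step 1 contributes at most $2\varphi^*(K)$ in expectation, by (F1).
- If $K$ is covered later and was not far, its cost is at most $513\varphi^*(K)$.
- The remaining case contributes at most $5h\varphi^*(K)$ in expectation. This follows from (F2), since $x$ is selected at step $t$ with probability at most $m_t\varphi(x,C_{t-1})/\Phi_{t-1}$.

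Costs never increase, so for every $t$,
$$\mathbb EH_t\le(515+5h)\,\mathrm{OPT}. \tag{2}$$

Let $u_t$ be the number of uncovered clusters. Call a step *wasted* if it covers no new cluster. The number of wasted steps up to time $t$ is $v_t=u_t-(k-t)$. Set $\Psi_t=v_t\Phi_t/u_t$, with $\Psi_t=0$ if $u_t=0$. Then $\Psi_1=0$ and $\Phi_k\le\Psi_k+H_k$.

Condition on the first $t-1$ steps and drop the subscript $t-1$. Put $B=H+5\,\mathrm{OPT}$. The selected candidate gains at least as much as the first candidate. By (F2) and Cauchy–Schwarz,
$$\Phi-\mathbb E\Phi_t\ge\sum_{K\text{ uncovered}}\frac{\varphi(K,C)}\Phi\big(\varphi(K,C)-5\varphi^*(K)\big)_+\ge\frac{(\Phi-B)_+^2}{u\Phi}\ge\frac{\Phi-2B}u .$$
If $u\ge2$, then
$$\Psi_t\le\frac{v\,\Phi_t}{u-1}+\frac\Phi u\,\mathbf 1[\text{step }t\text{ is wasted}].$$
The step is wasted with probability at most $m_tH/\Phi$, and $v\le u-1$. Hence
$$\mathbb E\Psi_t\le\Psi+\frac{2B+m_tH}u\le\Psi+\frac{(m_t+2)H+10\,\mathrm{OPT}}{k-t+1}.$$
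If $u=1$, then $v=0$ and $\Psi_t\le\Phi\,\mathbf 1[\text{step }t\text{ is wasted}]$, so the same bound holds. Summing over $t$ and applying (2) proves the lemma. ∎

### B.2 Counting Hits

Step $t$ covers an uncovered cluster $K$ with conditional probability at least $q_t\varphi(K,C_{t-1})/\Phi_{t-1}$. A cluster becomes covered at most once, so
$$h\le\max_t\,m_t/q_t. \tag{3}$$

For a bound that does not involve $q_t$, fix $K$ and divide the steps into *epochs*. The first epoch begins at time 1 if $K$ is far. An epoch that begins with $\operatorname{dist}(\mu,C)=\rho$ ends with the first step after which this distance is below $\rho/2$, or with step $k$. A new epoch then begins if $K$ is still far and steps remain. Every step counted in $h$ for $K$ belongs to an epoch.

For an epoch of radius $\rho$, define
$$S=\{x\in X:\|x-\mu\|<\rho/16\},\qquad s=|S|,\qquad b=|\{x\in X:\|x-\mu\|<\rho/2\}|,\qquad G=s\rho^2/6 .$$
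Since $K$ is far when the epoch begins, Markov's inequality gives $s\ge|K|/2$.

Before each step of the epoch, all points of $S$ are at distance at least $7\rho/16$ from the centers. They are within $\rho/8$ of one another. Every point of $S$ therefore has gain at least $45s\rho^2/256\ge G$, and $\Phi\ge\varphi(S,C)\ge G$. Selecting a point of $S$ ends the epoch.

The *length* of the epoch is $\tau=\sum_tG/\Phi_{t-1}$, summed over its steps.

**Lemma 3.** Given the history at the start of an epoch, $\mathbb E\tau\le\theta$ with $\theta=2+\log k$. If $N_t=1$ for all even $t$, this holds with $\theta=3$.

*Proof.* Let $\Xi=1+\log\min\{\Phi/G,k\}$ while the epoch lasts, and let $\Xi=0$ afterwards. This quantity is nonincreasing, and it is at least 1 during the epoch.

Consider a step with $\Phi\le kG$. Call a point a *rival* if it lies outside $S$ and has gain at least $G$. Let $E$ be the event that no candidate after the first is a rival. This event is independent of the first candidate.

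If $E$ fails, the cost drops by at least $G$, so $\Xi$ drops by at least $G/\Phi$. If $E$ holds, the first candidate lies in $S$ with probability at least $G/\Phi$. In that case the winner has gain at least $G$ and is not a rival. It therefore lies in $S$, and $\Xi$ drops by at least 1.

The expected drop of $\Xi$ is thus at least $G/\Phi$, and these steps contribute at most $1+\log k$ to $\mathbb E\tau$. Steps with $\Phi>kG$ contribute at most 1 in total.

Now suppose $N_t=1$ for even $t$. Each even step ends the epoch with probability at least $G/\Phi$, so even steps contribute at most 1 in expectation. Each odd step, other than the last step of the epoch, is followed by an even step with a contribution at least as large. The last step contributes at most 1. ∎

**Lemma 4.** With $\theta$ as in Lemma 3, $h=O(m_{\max}^2\theta^2)$.

*Proof.* Index the epochs by $j$. During epoch $j$,
$$\varphi(K,C)\le2|K|\rho_j^2=12\,G_j|K|/s_j .$$
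The expectation that defines $h$ for $K$ is therefore at most
$$12\,m_{\max}\theta\ \mathbb E\sum_j\frac{|K|}{s_j}. \tag{4}$$

*Epochs with $b_j>2s_j$.* Here $1/s_j\le2(1/s_j-1/b_j)$. Since $\rho_{j+3}\le\rho_j/8$, we have $b_{j+3}\le s_j$ whenever epoch $j+3$ exists. Along each residue class modulo 3, the nonnegative terms $1/s_j-1/b_j$ therefore sum to at most $2/|K|$. These epochs contribute at most 12 to $\sum_j|K|/s_j$.

*Epochs with $b_j\le2s_j$.* Put $\gamma=1/(27m_{\max}\theta)$. Among the $b_j$ points in the larger ball, let $A$ consist of the $\lfloor\gamma s_j\rfloor$ farthest from $\mu$. Each costs at most $(3\rho_j/2)^2$, so $\varphi(A,C)\le13.5\,\gamma G_j$. By (1) and Lemma 3, some point of $A$ is drawn during the epoch with probability at most $13.5\,\gamma m_{\max}\theta=1/2$.

Suppose none is drawn and a next epoch exists. The last selected point lies in the larger ball and outside $A$, and its distance from $\mu$ is $\rho_{j+1}$. The next larger ball excludes this point and all of $A$, so
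$$b_{j+1}\le b_j-\gamma s_j .$$
If no next epoch exists, define $b_{j+1}=|K|/4$. The same inequality then holds, because $b_j-\gamma s_j\ge s_j/2\ge|K|/4$.

The sequence $1/b_j$ is nondecreasing and bounded by $4/|K|$. In an epoch with $b_j\le2s_j$, its conditional expected increase is at least
$$\frac12\cdot\frac{\gamma s_j}{b_j^2}\ge\frac\gamma{8s_j}.$$
These epochs thus contribute at most $32/\gamma$ to $\mathbb E\sum_j|K|/s_j$. Substituting both contributions into (4) proves the lemma. ∎

Theorem 1 follows from Lemma 2, inequality (3) and Lemma 4.

## C The Ladder Instance

### C.1 Proof of Lemma 1

For nonempty $A\subseteq Y$, let $g_A(C)=\mathbf 1[C\cap A\ne\emptyset]=1-\mathbf 1[A\subseteq Y\setminus C]$. By Möbius inversion,
$$V=\text{const}+\sum_A\lambda_Ag_A$$
for some real $\lambda_A$. The sum $\sum_Ag_A(C)=2^{|Y|}-2^{|Y|-|C|}$ depends only on $|C|$. Adding a large constant to every $\lambda_A$ therefore preserves all comparisons between sets of equal size, and we may assume $\lambda_A>0$.

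By affine independence, $y\mapsto\|y\|^2+\mathbf 1[y\in A]$ agrees on $Y$ with an affine function $2\langle z_A,y\rangle+\text{const}$. Hence, for some $\kappa_A$,
$$\|z_A-y\|^2=\kappa_A-\mathbf 1[y\in A]\qquad(y\in Y).$$
Add each $z_A$ to the instance with weight $\delta\lambda_A$. For nonempty $C\subseteq Y$, the new cost is
$$\varphi(Y,C)+\delta\sum_A\lambda_A\kappa_A-\delta\sum_A\lambda_Ag_A(C).$$
For small $\delta>0$, every greedy comparison between distinct candidates from $Y$ is now strict. It agrees with the original comparison when that was strict, and with $V$ otherwise.

Strict comparisons survive replacing all weights by sufficiently close rationals. Clearing denominators then gives a multiset and does not change the ratio.

Let $\delta$ and the rounding error tend to zero. Since $\varphi(Y,C)>0$ for $|C|\le k$ and the counts have finite means, the probability of ever drawing an added point tends to zero. The law of $C_k$ converges to its law in the run on $Y$. The costs and the optimum converge as well, which proves the lemma. ∎

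### C.2 Proof of Theorem 3

Fix $0<\eta\le1$. A *fresh* vector is a unit vector orthogonal to all vectors used before it.

**The core.** Take orthonormal vectors $e_0,\dots,e_n$. The core $Z$ consists of

- the point $o=0$, with weight $1$;
- the point $c=e_0$, with weight $\eta$;
- the points $x_i=D\big(\tfrac{\sqrt3}2e_i-\tfrac12e_0\big)$ for $1\le i\le n$, each with weight $1/n$.

For $i\ne i'$ and $D\ge3$,
$$\|x_i-o\|^2=D^2,\qquad\|x_i-c\|^2=D^2+D+1\le\tfrac32D^2=\|x_i-x_{i'}\|^2. \tag{5}$$

**The rungs.** We choose scales $R_J,R_{J-1},\dots,R_0$ in this order, each sufficiently large given all earlier choices. Let $I_J=Z$. For $j=J,\dots,1$, we add a rung $y_j$ of weight $1/J$ and set $I_{j-1}=I_j\cup\{y_j\}$. The total weight of $I_j$ is then $W_j+\eta$.

To place $y_j$, let $\omega_j$ be the circumcenter of the affinely independent set $I_j$. Choose $p_j$ so that $I_j$, together with weight $1/J$ at $p_j$, has centroid $\omega_j$. Set $y_j=p_j+R_je$ for a fresh vector $e$.

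The centroid of $I_{j-1}$ is $\omega_j$ plus a multiple of $e$, so it is equidistant from all points of $I_j$. For large $R_j$ it is strictly farther from $y_j$, because $1/J<W_j$. Finally, set $y_0=R_0e$ for another fresh vector. Its weight is chosen last and is very large.

Let $0\le j<J$, and suppose the centers are $y_0,\dots,y_j$. All of $I_j$ is served by $y_j$, and adding any $z\in I_j$ moves all of $I_j$ to $z$. The resulting cost is a constant plus $(W_j+\eta)$ times the squared distance from $z$ to the centroid of $I_j$. Therefore **all points of $I_{j+1}$ have exactly the same gain** $G_j$, and $y_{j+1}$ has a smaller gain. As $R_j\to\infty$, we have $G_j/R_j^2\to W_j+\eta$.

**Fillers and dummies.** A *pendant of cost* $g$ is a point $y_0+\sqrt g\,e$ of weight 1, where $e$ is fresh. Once $y_0$ is a center, an unselected pendant has cost and gain exactly $g$, whatever other points are selected. It has no effect on the gain of any other point. Add the following pendants.

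- For $0\le j<J$, add $F$ *fillers of phase $j$*, each of cost $G_j$.
- For $0\le j\le J$, add $d_j$ *dummies of phase $j$*, each of cost $R_j^3$. Here $d_0=t_0-2$, and $d_j=t_j-t_{j-1}-F-1$ for $j\ge1$.

Let $P_j$ consist of $y_0,\dots,y_j$, the fillers of phases less than $j$, and the dummies of phases at most $j$. Then $|P_j|=t_j-1$. The instance $Y=P_J\cup Z$ has $k+1$ affinely independent points. Selecting all of them except $c$ shows that $\mathrm{OPT}\le\eta$.

**The ties.** Say that $C$ *represents* $(j,f)$ if it consists of $P_j$ and $F-f$ fillers of phase $j$. Set $V=0$ on all such sets.

If $C$ represents $(j,f)$ and $z\in I_{j+1}$, then $C\cup\{z\}$ represents no state. It also determines $C$ and $z$: its first missing rung is $y_{j+1}$, and $z$ is its only point in $I_{j+1}$. We may therefore assign the values $V(C\cup\{z\})$ freely. Choose them to give this order of preference:

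1. the point $c$;
2. the open rungs, smallest index first;
3. the fillers of phase $j$;
4. all other points of $I_{j+1}$.

Extend $V$ arbitrarily and perturb it slightly to make it injective. By Lemma 1, it suffices to analyze the run on $Y$ with these ties.

**The run follows the game.** The scales and the weight of $y_0$ can be chosen so that the following statements hold with arbitrarily small total error probability.

*(i) The first center is $y_0$.*

*(ii) After $y_0$ is selected ($i=0$), or after a jump to $y_i$, the next steps select exactly the remaining points of $P_i$.* Indeed, the total cost outside $P_i$ is at most $R_i^2$ times a constant depending on $k$. Each unselected point of $P_i$ has cost at least of order $\min\{R_i^3,R_{i-1}^2/J\}$, where the second term is omitted for $i=0$. The run thus reaches the set representing $(i,F)$ just before step $t_i$.

*(iii) At a set representing $(j,f)$, a candidate is a filler of phase $j$ with probability $f/(f+1)$. It equals $z\in I_j$ with probability*
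$$\frac{\operatorname{weight}(z)}{(W_j+\eta)(f+1)}.$$
Indeed, after division by $R_j^2$, each remaining filler of phase $j$ costs $W_j+\eta$ in the limit. Each $z\in I_j$ costs its weight, and all other points cost zero.

*(iv) If $c$ is selected, the next steps select exactly the remaining points of $P_J$.* The cost of the core is then bounded independently of the scales. Every unselected point of $P_J$ has arbitrarily large cost.

Let $\pi(\eta)$ be the probability that $c$ is selected in the limiting process described by (i)–(iii), before that process stops. As $\eta\to0$, its transitions converge to those of the ladder game. In state $(j,f)$, the probability of drawing $c$, divided by $\eta$, converges to $m_t/(W_j(f+1))$. There are finitely many states and $W_j\le3$, so
$$\liminf_{\eta\to0}\pi(\eta)/\eta\ge\mathcal V/3. \tag{6}$$

**The last $n$ steps.** Suppose the centers are $P_J\cup\{c\}$, so that $t_J$ steps have been used. Put $w=(D^2+D+1)/n\ge k^{1/3}$.

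As long as $o$ is unselected, step $k-r+1$ begins with $r$ unselected points $x_i$. By (5), each has cost and gain $w$. The point $o$ has cost 1 and gain $1+r(D+1)/n$, which exceeds $w$ if $r\ge D$. At these steps $o$ is selected whenever it is drawn.

One candidate equals $o$ with probability $1/(rw+1)$, which lies in $[1/(2rw),\,k^{-1/4}]$. By (1), the point $o$ is selected with probability at least
$$1-e^{-\Lambda/(8w)}\ge\frac\Lambda{16w}.$$
Here we used $\Lambda\le2k^{1/4}(1+\log k)\le8w$.

If $o$ is selected, one $x_i$ is left at the end, at cost $D^2/n\ge2w/3$. The conditional expected final cost is thus at least $\Lambda/24$. Since $\mathrm{OPT}\le\eta$, we obtain $\mathcal R_k(\mathbf N)\ge\pi(\eta)\Lambda/(24\eta)$. Now apply (6). ∎

## D Analysis of the Game

Throughout this appendix, $k$ exceeds a sufficiently large absolute constant.

Both proofs use the following observation. Let $M$ be the number of visited phases with $j\le J/2$. Such a phase *succeeds* if it ends in a jump that increases $j$ by at most $\lfloor J/4\rfloor+1$. Let $\Delta$ be this increase if the phase succeeds, and zero otherwise. If all these phases succeed, their values of $\Delta$ sum to more than $J/2$. Hence, if $\mathbb E[\Delta\mid\text{past}]\le\beta$ at the start of each such phase, then
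$$\mathbb EM\ge\frac J{2\beta}\,\Pr(\text{all these phases succeed}). \tag{7}$$
Also, for $J\ge8$, $j\le J/2$ and $x\le J/4$, the rungs $j+2,\dots,j+1+x$ all have index at most $J-1$.

### D.1 Proof of Theorem 2

The upper bound follows from Theorem 1, since $\Gamma=O(m\log k)$.

For the lower bound, set
$$f_0=\lceil k^{1/3}\rceil,\qquad F=\lceil k^{2/3}\rceil,\qquad\sigma(f)=\sum_{i=f_0}^f\frac1{i+1},\qquad L=\sigma(F)=\Theta(\log k).$$
Choose
$$J=\lfloor mL/24\rfloor,\qquad t_j=2+j(F+1),\qquad a(f)=\lceil L/\sigma(f)\rceil,$$
with $a(f)=\infty$ for $f<f_0$. Then $J\ge mL/25$ and $J=O(k^{1/4}\log k)$. In particular, $t_J\le k/2$, so $\Lambda=\Omega(m\log k)$.

Write $\mathcal V=mT$, where $T=\mathbb E\sum1/(f+1)$. By Theorem 3, it suffices to prove
$$T=\Omega(\min\{1/q,\ mL^2\}). \tag{8}$$

**Each phase is long.** The game can stop only when no filler is drawn. In state $(j,f)$ this has probability
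$$\mathbb E(f+1)^{-N}\le\frac q{f+1}+\frac1{(f+1)^2}. \tag{9}$$
Call a state *early* if $\sigma(f)>L/2$. In an early state, $a(f)\le2$ and $f\ge f_0\ge L$. By (1), a jump has probability at most $m/(J(f+1))$. Together with (9), the phase ends there with probability at most $(26/L+q)/(f+1)$.

Condition on the start of a phase, and let $\tau$ be the sum of $1/(f+1)$ over its visited early states. Either the phase ends in an early state, or $\tau\ge L/2$. Thus
$$1\le(26/L+q)\,\mathbb E\tau+(2/L)\,\mathbb E\tau,\qquad\text{so}\qquad\mathbb E\tau\ge\frac1{28/L+q}.$$
If $q\ge1/L$, the first phase alone gives $T\ge1/(29q)$, which proves (8). If $qT\ge1/4$, then (8) is immediate. We may therefore assume $q<1/L$ and $qT<1/4$. In that case,
$$T\ge\frac L{29}\,\mathbb EM. \tag{10}$$

**Jumps are short.** Let $j\le J/2$ and $a(f)\le J/4$. A symbol is an open rung with probability between $a(f)/(3J(f+1))$ and $1/(f+1)\le k^{-1/4}$. By (1), the probability of a jump is at least
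$$\frac{m\,a(f)}{12J(f+1)}\ge\frac2{\sigma(f)(f+1)}=2\Big(1-\frac{\sigma(f-1)}{\sigma(f)}\Big).$$
Since $1-2y\le(1-y)^2$, the game moves to $(j,f-1)$ with probability at most $(\sigma(f-1)/\sigma(f))^2$.

Fix an integer $1\le x\le J/4$, and let $f$ be the largest value with $a(f)>x$. Multiplying the preceding bounds over the states $F,\dots,f+1$ gives
$$\Pr(\text{the phase reaches a state with }a>x)\le\big(\sigma(f)/L\big)^2\le x^{-2}. \tag{11}$$
A jump increases $j$ by at most $a(f)+1$. Therefore $\mathbb E[\Delta\mid\text{past}]\le2+\sum_{x\ge1}x^{-2}\le4$.

**Failures are rare.** A phase that does not succeed either reaches a state with $a>\lfloor J/4\rfloor$, or stops in a state with $f\ge f_0$. There are at most $J$ phases. By (9) and (11), the probability that some phase with $j\le J/2$ does not succeed is at most
$$\frac J{\lfloor J/4\rfloor^2}+qT+\frac J{f_0}\le\frac12 .$$
Now (7) gives $\mathbb EM\ge J/16$. By (10), $T=\Omega(LJ)=\Omega(mL^2)$, which proves (8). ∎

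### D.2 Proof of Theorem 4

Parts (3) and (4) follow from Theorem 2. They are attained by a fair choice between $1$ and $\lceil2m\rceil$, and by the constant $\lceil m\rceil$, respectively.

**Upper bounds in (1) and (2).** Both schedules of Algorithm 2 have $N_t\le9m\le k^{1/4}$, so they satisfy Assumption 1. Their average mean is at least $(2-o(1))m\ge m$. Also,
$$\Gamma\le\sum_{r=1}^{k-1}\Big(\frac{8m}k+\frac1r\Big)=O(m+\log k).$$
The randomized schedule has $m_t/q_t\le18m$. The deterministic schedule has $N_t=1$ at even steps. Theorem 1 gives $O(m(m+\log k))$ and $O(m^2(m+\log k))$, respectively.

**Lower bounds in (1) and (2).** Call step $t$ *rich* if $m_t\ge m/2$. The means of the rich steps sum to at least $m(k-1)/2$. Each mean is at most $2k^{1/4}$, so there are at least $k^{3/4}/3$ rich steps.

Take $F=0$, $a(0)=\infty$ and $1\le J\le\lceil m\rceil$. Let $t_0,\dots,t_J$ be the first $J+1$ rich steps. Then $n\ge k^{3/4}/4\ge D$, and
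$$\Lambda\ge\log(n/D)=\Omega(\log k).$$
The sum defining $\Lambda$ omits at most $J+D$ rich steps. Hence also
$$\Lambda\ge\frac1k\Big(\frac{m(k-1)}2-2k^{1/4}(J+D)\Big)\ge\frac m4 .$$
Together these give $\Lambda=\Omega(m+\log k)$.

For any schedule, take $J=1$. The initial state gives $\mathcal V\ge m/2$, so Theorem 3 yields the lower bound in (1).

For a deterministic schedule, we may assume that $m$ exceeds a large absolute constant, since otherwise (2) follows from (1). Take $J=\lceil m\rceil\le2m$. Every visited state draws at least $m/2$ symbols with certainty. For $j\le J/2$ and an integer $1\le x\le J/4$, the probability of missing all the rungs $j+2,\dots,j+1+x$ is at most
$$\Big(1-\frac x{3J}\Big)^{m/2}\le e^{-x/12}.$$
Thus $\mathbb E[\Delta\mid\text{past}]\le14$. Some phase with $j\le J/2$ fails to succeed with probability at most $Je^{-\lfloor J/4\rfloor/12}\le1/2$. By (7), $\mathbb EM\ge J/56$, and so $\mathcal V\ge(m/2)\,\mathbb EM=\Omega(m^2)$. Theorem 3 gives the lower bound in (2). ∎
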